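# Monotonic Learning of the Pattern Languages Requires Superexponentially Many Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange, Zeugmann and Kapur showed that the nonerasing pattern languages can be learned strong-monotonically from positive data by conjecturing the intersection of all consistent pattern languages. We prove that this exhaustive method is optimal, up to a polynomial factor, in its worst-case number of mind changes.

Fix a finite alphabet with at least two letters. Let $n$ be the length of the first example and $B_n$ the $n$th Bell number. The intersection method makes at most $B_{n+2}$ mind changes. Every deterministic algorithmic *monotonic* learner of all pattern languages can be forced to make $B_{n-c}$ mind changes for almost all $n$, where $c$ depends only on the alphabet. This holds for every hypothesis space with uniformly decidable membership. For *dual monotonic* learners we obtain the lower bound $\sqrt{B_{n-c}}$. In contrast, $O(n^2)$ mind changes suffice for *weak-monotonic* learning.

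We also measure what non-monotonic reasoning can save. If $k$ non-monotonic steps are allowed, where $k=k(n)$ is recursive and $k+1\le n^\gamma$ for a fixed $\gamma<1$, then the logarithm of the optimal number of mind changes is $(n\log n)/(k+1)$ up to a factor $O(\log(k+2))$.

## 1. Introduction

In Gold's [6] model of language learning, an algorithm reads an enumeration of an unknown language and outputs hypotheses that must converge to a correct one. Jantke [8] and Wiehagen [17] asked what can be learned if successive hypotheses have to improve. A *strong-monotonic* learner never gives up a string that it has conjectured. A *monotonic* learner never gives up a correctly conjectured string. A *weak-monotonic* learner may give up strings only after its hypothesis has been refuted. Lange, Zeugmann and Kapur [14] compared these demands and their duals in order to find out how much non-monotonic reasoning learning requires.

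Their main natural example is Angluin's [2] family $PAT$ of pattern languages. This family cannot be learned monotonically if every hypothesis has to describe a pattern language [18]. Using an idea of Beick, they showed that it becomes strong-monotonically learnable once finite intersections of pattern languages are admitted [14, Theorem 25 and Corollary 26]. Their learner lists *all* patterns that fit the data and conjectures the intersection. This looks wasteful, and one may hope that a more patient learner, or a better hypothesis space, removes most of its mind changes. We show that neither does.

Throughout, the alphabet is fixed and has at least two letters, learners are deterministic algorithms that learn all of $PAT$, and membership in hypotheses is uniformly decidable. We consider the worst case over all texts whose first string has length $n$. A mind change that gives up a non-empty string is called a *retraction*. Our results are as follows.

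1. Every monotonic learner makes at least $B_{n-c}=n^{(1-o(1))n}$ mind changes for almost all $n$, while the learner of [14] makes at most $B_{n+2}$ (Corollary 4). The hard targets have three variables, are presented in length-lexicographic order, and are the same for all learners.
2. Every dual monotonic learner makes at least $\sqrt{B_{n-c}}$ mind changes for almost all $n$ (Theorem 6).
3. Let $k=k(n)$ be recursive with $k+1\le n^\gamma$ for a fixed $\gamma<1$. With at most $k$ retractions, $n^{\Omega(n/(k+1))}$ mind changes are necessary and $n^{O(n\log(k+2)/(k+1))}$ are sufficient (Corollary 8).
4. A learner with polynomially many mind changes needs $\Omega(n\log\log n/\log n)$ retractions. So does every learner that conjectures only pattern languages (Corollary 5). In both cases $n-1$ retractions suffice. The negative result of [18] says that the number of retractions cannot always be zero for learners of the second kind.

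Trade-offs between monotonicity and mind changes were established by Kinber [10], Kinber and Stephan [11], and Lange and Zeugmann [13], using families constructed for that purpose. The mind change complexity of pattern languages was studied by Ambainis, Jain and Sharma [1] and by Luo and Schulte [15] in terms of ordinal bounds and the inclusion structure of $PAT$. We know of no earlier superpolynomial lower bound on the mind changes of monotonic learners of $PAT$. No such bound can follow from the inclusion structure alone, because with an oracle for pattern inclusion $O(n^2)$ strong-monotonic mind changes suffice (Proposition 1).

Our construction builds on the undecidability proofs for pattern inclusion by Jiang, Salomaa, Salomaa and Yu [9], Freydenberger and Reidenbach [5], and Bremer and Freydenberger [3]. Two ideas come from that work: patterns can recognize faulty computations, and the variables of one pattern can select one of several tests. The new ingredient is that a Bell number of inclusion statements about a single pattern can be made false one after another, with only a *constant additive* overhead in pattern length. The upper bound in item 3 rests on a separate counting argument.

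Section 2 fixes notation and records the basic learners. Section 3 contains the construction, and Section 4 derives the lower bounds. Section 5 shows how to profit from retractions. Section 6 lists open problems.

## 2. Preliminaries

Let $\Sigma$ be a finite ordered alphabet with least letter $a$ and another letter $b$. The empty string is $\varepsilon$. Logarithms are binary, and constants may depend on $\Sigma$.

The Bell number $B_j$ counts the partitions of a set of $j$ elements. We use the standard facts (cf. [4])
$$B_{j+1}=\sum_i\binom ji B_i,\qquad B_{j+1}\le (j+1)B_j,\qquad B_{j+1}/B_j\to\infty,\qquad \log B_j=(1-o(1))\,j\log j .$$

A ***pattern*** $p$ is a non-empty string of letters and variables. Its language $L(p)$ consists of the strings obtained by substituting non-empty strings for the variables. We write $var(p)$ for the number of distinct variables and $Sh(p)=L(p)\cap\Sigma^{|p|}$ for the set of shortest strings. From each class of patterns that differ only by renaming we fix one ***canonical*** member. $PAT$ is the family of pattern languages. $DPAT$ is the family of their finite intersections, indexed by non-empty finite sets of canonical patterns.

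Write $p\trianglelefteq q$ if $Sh(p)\subseteq L(q)$. This relation is decidable. It follows from $L(p)\subseteq L(q)$, and it implies $|q|\le|p|$. We need the following fact (cf. Angluin [2]).

> **(A)** If $p\trianglelefteq q$ and $|p|=|q|$, then $p$ arises from $q$ by replacing variables with single symbols. Hence $L(p)\subseteq L(q)$, and $var(p)<var(q)$ unless $p$ is a renaming of $q$.

Consequently, a sequence $p_1\trianglelefteq p_2\trianglelefteq\cdots$ of canonical patterns with $|p_1|\le n$ and distinct neighbors has at most $\sum_{\ell=1}^n(\ell+1)=n(n+3)/2$ members.

A ***text*** for $L$ is an infinite sequence of strings with range $L$. For a finite sequence $\sigma$, let $\sigma^+$ be its range and $\|\sigma\|$ the sum of the lengths of its terms. A ***hypothesis space*** is a sequence $(G_j)$ of grammars with uniformly decidable membership.

An ***inductive inference machine*** (IIM) is a deterministic algorithm that reads a text. After each string it outputs at most one index $j$ and then asks for the next string. We write $H(\sigma)$ for the language of the last hypothesis output on $\sigma$, and put $H(\sigma)=\emptyset$ if there is none.

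**Definition 1. (Gold [6])** *An IIM **learns** $PAT$ if, on every text for every $L\in PAT$, its hypotheses converge to an index $j$ with $L(G_j)=L$. It is **class preserving** if every $L(G_j)$ is a pattern language.*

**Definition 2. ([8], [17], [14])** *Let $M$ learn $PAT$. Let $H$ and $H'$ range over the languages of an earlier and a later hypothesis of $M$ on a text for some $L\in PAT$. Then $M$ is*

- ***strong-monotonic*** *if always $H\subseteq H'$;*
- ***monotonic*** *if always $H\cap L\subseteq H'\cap L$;*
- ***dual monotonic*** *if always $H'\setminus L\subseteq H\setminus L$;*
- ***weak-monotonic*** *[**dual weak-monotonic**] if $H\subseteq H'$ [$H'\subseteq H$] whenever all strings read up to the output of $H'$ lie in $H$.*

Every strong-monotonic learner is monotonic and dual monotonic. A ***conservative*** learner changes its mind only after reading a string outside its hypothesis. Such a learner is weak-monotonic and dual weak-monotonic.

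**Definition 3.** *A **mind change** is the output of an index $j'$ that differs from the preceding index $j$. It is a **retraction** if $L(G_j)\cap\Sigma^+\not\subseteq L(G_{j'})$. By $mc_M(n)$ and $ret_M(n)$ we denote the suprema of the numbers of mind changes and of retractions of $M$, taken over all texts for pattern languages whose first string has length $n$.*

Every finite sequence of non-empty strings extends to a text for the pattern language $\Sigma^+$. Therefore *a monotonic learner of $PAT$ never makes a retraction*.

The next proposition collects upper bounds. The learner in (1) is that of [14]. The learner in (2) is a variant of the algorithm of Lange and Wiehagen [12].

**Proposition 1.**

(1) *Some strong-monotonic IIM learns $PAT$ with respect to $DPAT$ with $mc(n)\le B_{n+2}$.*

(2) *Some conservative class preserving IIM learns $PAT$ with $mc(n)\le n(n+3)/2$ and $ret(n)\le n-1$.*

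(3) *With an oracle for pattern inclusion, $PAT$ can be learned strong-monotonically with $mc(n)\le n(n+3)/2$.*

*Proof.* (1) The learner of [14, Theorem 25] outputs the set of all canonical patterns consistent with the data. It changes its mind only when this set shrinks, so it suffices to count the patterns that generate the first string.

Such a pattern of length $\ell$ is determined by a factorization of that string into $\ell$ factors and a partition of $\{0,\dots,\ell\}$, where the block of $0$ marks the positions of letters. Their number is therefore at most
$$\sum_{\ell=1}^n\binom{n-1}{\ell-1}B_{\ell+1}\le\sum_i\binom{n+1}{i}B_i=B_{n+2}.$$

(2) Say that a finite set $S$ ***confirms*** a canonical pattern $p$ if $Sh(p)\subseteq S\subseteq L(p)$. If $S$ confirms $p$ and $S'\supseteq S$ confirms $p'$, then $p\trianglelefteq p'$. By (A), a set confirms at most one pattern. On a text for $L(p)$, the data confirm $p$ from some point on.

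The learner outputs the confirmed pattern whenever there is one. A confirmed pattern stays confirmed until it is refuted, so the learner is conservative. Its hypotheses form a $\trianglelefteq$-sequence, and by (A) a retraction requires the pattern length to drop.

(3) Output the confirmed pattern $p$ only if $L(p)\subseteq L(q)$ for every pattern $q$ consistent with the data. Later hypotheses are among these $q$, which gives strong-monotonicity. Only finitely many canonical patterns generate the first string, so the target eventually passes the test. □

## 3. Encoding enumerable sets into pattern inclusion

We use the following ***markers***:
$$\bullet=ab^2a,\quad \#=ab^3a,\quad \dagger=ab^4a,\quad \langle\;=ab^5a,\quad \rangle=ab^6a,\quad \star=ab^7a,\quad \ddagger=ab^8a,\quad \bowtie\;=ab^9a .$$
An occurrence of $ab^ja$ is a maximal run of exactly $j$ letters $b$ together with its two neighbors. Thus, if a string is assembled from markers and from pieces without such a run, the only occurrences of $ab^ja$ in it are the displayed ones. We use this repeatedly.

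Our first lemma describes halting computations by finitely many forbidden patterns. Put
$$F(x,z)=\langle\,\rangle\,a\dagger\dagger\dagger\, x\,\langle a\rangle\, z .$$

**Lemma 1.** *From an index of a recursively enumerable set $R\subseteq\Sigma^+$ of strings without factor $b^4$, one can compute a finite set $\mathcal T$ of patterns with the following properties.*

(1) *If $x,z\in\Sigma^+$ and no member of $\mathcal T$ generates $F(x,z)$, then $x\in R$.*

(2) *For every $x\in R$ there is a $z\in\Sigma^+$ such that $F(x,z)$ is generated by no member of $\mathcal T$, has no factor $b^7$, and contains $\langle a\rangle$ exactly once.*

*Proof.* One can effectively construct a deterministic automaton with two counters and a one-way input tape that halts exactly on the inputs from $R$ (Minsky [16]; cf. [7]). Its states are positive integers, and the initial state $1$ is not halting. In every non-halting state it has a move. The move is determined by the state, by which counters are zero, and by the next input letter or the absence of one.

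Encode state $i$, counter values $j_1,j_2$ and unread input $X$ as $a^i\dagger a^{j_1}\dagger a^{j_2}\dagger X$. Within this proof, substitutions may be erasing. Each case of the transition function is then a pair $(\kappa,\kappa')$ of patterns, where
$$\kappa=a^i\dagger I_1\dagger I_2\dagger I_3,\qquad I_1\in\{\varepsilon,a\xi_1\},\quad I_2\in\{\varepsilon,a\xi_2\},\quad I_3\in\{\varepsilon\}\cup\Sigma\xi_3 ,$$
and $\kappa'$ describes the next configuration using only variables of $\kappa$. With a new variable $\xi_0$, form the *rule* $(\alpha,\alpha')$ given by
$$\alpha=\langle\xi_0\rangle\,\kappa\,\langle\xi_0a\rangle,\qquad \alpha'=\kappa'\,\langle\xi_0aa\rangle .$$
A string *violates* the rule if, for some substitution $\psi$, it has an occurrence of $\psi(\alpha)$ that is not immediately followed by $\psi(\alpha')$.

*Claim. The strings that violate a rule form, effectively, a finite union of pattern languages.*

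Consider the first letter $c$ of $\psi(\alpha')$ at which the violating string disagrees or has already ended. If $c$ comes from a variable $\xi$, replace $\xi$ by $\xi'c\,\xi''$ throughout the rule. There are finitely many such specializations, and violating one of them implies violating the rule.

We may thus assume that $\alpha'=\alpha_1c\,\alpha_2$ with the critical letter displayed. The string is then an instance of $\zeta\alpha\alpha_1$ or of $\zeta\alpha\alpha_1c'\zeta'$, where $c'\ne c$ is a letter and $\zeta,\zeta'$ are new variables. Conversely, all instances of these patterns are violations. Deleting each subset of the variables replaces erasing substitutions by nonerasing ones. This proves the claim.

Let $\mathcal T$ consist of the patterns obtained from all rules.

For (1), observe that $F(x,z)$ starts with $\langle\,\rangle C_0\langle a\rangle$, where $C_0$ encodes the initial configuration on input $x$. Suppose a prefix ends with $\langle a^j\rangle C_j\langle a^{j+1}\rangle$, where $C_j$ encodes the $j$th configuration and this configuration is not halting. Since no rule is violated, the prefix is followed by $C_{j+1}\langle a^{j+2}\rangle$. The string is finite, so the automaton halts.

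For (2), let $C_0,\dots,C_\ell$ encode the halting computation on $x$, and choose $z$ such that
$$F(x,z)=\langle\,\rangle C_0\langle a\rangle C_1\langle a^2\rangle\cdots C_\ell\langle a^{\ell+1}\rangle .$$
This string has no factor $b^7$, and each stamp $\langle a^j\rangle$ occurs at most once.

Suppose that $\psi(\alpha)$ occurs in it. The prefix $\langle\psi(\xi_0)\rangle$ starts at some stamp. If it extended beyond that stamp, the stamp would occur again at the start of $\langle\psi(\xi_0)a\rangle$. Hence $\psi(\xi_0)=a^j$ and $\psi(\kappa)=C_j$ for some $j$. As $C_j$ contains exactly three markers $\dagger$, the four fields of $\kappa$ are mapped to those of $C_j$. So $\kappa$ is the case that applies to $C_j$, and $\psi(\alpha')$ does follow. □

For $N\ge2$, let $\mathcal P_N$ be the set of canonical patterns of length $N$ that consist of variables only and in which neighboring variables differ. For example, $\mathcal P_3=\{x_0x_1x_0,\ x_0x_1x_2\}$. The number $P(N,j)$ of members with $j$ variables satisfies
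$$P(N,j)=P(N-1,j-1)+(j-1)P(N-1,j).$$
Thus it equals the number of partitions of $N-1$ elements into $j-1$ blocks, and $|\mathcal P_N|=B_{N-1}$.

The following theorem is the core of the lower bounds.

**Theorem 1.** *From an index of a recursively enumerable set $W\subseteq\bigcup_{N\ge2}\mathcal P_N$ one can compute patterns $\theta_1,\dots,\theta_4$ such that the patterns*
$$p_N=\theta_1\,y^N\,\theta_2\qquad\text{and}\qquad q_\pi=\theta_3\,\pi\,\theta_4$$
*have no factor $b^9$, each $p_N$ has three variables, and the following holds for all $N\ge2$ and $\pi\in\mathcal P_N$.*

(1) *If no $\rho\in W\cap\mathcal P_N$ satisfies $\pi\trianglelefteq\rho$, then $L(p_N)\subseteq L(q_\pi)$.*

(2) *Otherwise, $L(p_N)\setminus L(q_\pi)$ contains a string without factor $b^9$.*

*Proof.* A string of $L(p_N)$ will escape $L(q_\pi)$ only if it contains a computation accepting a table that belongs to some $\rho\in W$. The factor $\pi$ searches this table. A further test disposes of the tables of shorter patterns $\rho$.

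*The tables.* For $\rho\in\mathcal P_K$, let $E_\rho=\{e_1,\dots,e_\nu\}$ be the set of non-empty strings over $\{a,b\}$ of length at most $K$ that have no factor $bb$ and do not belong to $L(\rho)$. It contains $a$. Listing it in length-lexicographic order, define
$$code(\rho)=aa\,\#\,a^{K+2}\ \prod_{j=1}^{\nu}\big(\bullet\, a^{K+j}\bullet e_j\bullet a^{K+j}\,\bullet\big)\ a .$$
With new variables $v_1,v_2,v_3$, put
$$A_\pi=v_1\bullet v_2\bullet\pi\bullet v_2\bullet v_3 .$$

*Claim 1. Let $\pi\in\mathcal P_N$ and $\rho\in\mathcal P_K$. If $N<K$, then $code(\rho)\in L(A_\pi)$. If $N=K$, then $code(\rho)\notin L(A_\pi)$ if and only if $\pi\trianglelefteq\rho$.*

The fields between consecutive markers $\bullet$ in $code(\rho)$ are
$$a^{K+1},\ e_1,\ a^{K+1},\ \varepsilon,\ a^{K+2},\ e_2,\ a^{K+2},\ \varepsilon,\ \dots$$
No pair of neighboring fields occurs twice, and the only non-empty fields that occur twice are the labels $a^{K+j}$. So $v_2$ must be mapped to a label. It follows that $code(\rho)\in L(A_\pi)$ if and only if $E_\rho\cap L(\pi)\neq\emptyset$.

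If $N<K$, this intersection contains $a^N$. Now let $N=K$. If $\pi\trianglelefteq\rho$, then $L(\pi)\subseteq L(\rho)$ by (A), and the intersection is empty. Otherwise, two positions carry the same variable in $\rho$ and different variables in $\pi$. Substitute $b$ for one of these two variables and $a$ for all other variables of $\pi$. The result lies outside $L(\rho)$, and it has no factor $bb$ because $\pi\in\mathcal P_N$. Hence it belongs to $E_\rho\cap L(\pi)$. This proves Claim 1.

*The tests.* Apply Lemma 1 to $R=\{code(\rho)\mid\rho\in W\}$ and write $\mathcal T=\{r_2,\dots,r_{m-1}\}$. With new variables $d,d',z',z''$, add the tests
$$r_1=F(aa\,\#\,d\bullet d',\ z'),\qquad r_m=F(A_\pi,\ z'').$$
We take the variable sets of $r_1,\dots,r_m$ to be pairwise disjoint. The variables of $\pi$ are used nowhere else.

For each letter $c\ne a$ and each $i\le m$, let $s_{c,i}$ be a new variable. Let $\beta_i$ result from $\star\, r_i\,\star$ by replacing every letter $c\neq a$, including those inside markers, with $s_{c,i}$. With further new variables $u,u',g_0,\dots,g_m$, define
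$$q_\pi=u\,u'\,\ddagger\ \prod_{c\ne a}\big(u\,s_{c,1}\cdots s_{c,m}\,u'\,\ddagger\big)\ \ g_0\,\beta_1\,d\,g_1\,\beta_2\,g_2\cdots\beta_m\,g_m .$$
Write $d\,g_1\beta_2g_2\cdots\beta_mg_m=\omega\,\pi\,\omega'$ and put $h=|g_0\beta_1\omega|$. None of $m,\omega,\omega',h$ depends on $\pi$. With variables $x,y,z$, define
$$p_N=a^{m+1}\ddagger\ \prod_{c\neq a}\big(a^m c\,a^m\,\ddagger\big)\ \ a^h\star F(y\,\#\,x,\ z)\star a^{|\omega|}\,y^N a^{|\omega'|}.$$
These patterns have the required form.

A substitution *selects* $i\in\{1,\dots,m\}$ if it maps $u$ to $a^{m+1-i}$, $u'$ to $a^i$, each $s_{c,i}$ to $c$, and each $s_{c,j}$ with $j\neq i$ to $a$. Selecting $i$ maps the part of $q_\pi$ up to the last $\ddagger$ onto the corresponding part of $p_N$. It turns $\beta_i$ into $\star\,r_i\,\star$, and it leaves $a$ as the only letter in every other $\beta_j$.

*Claim 2. Assertion (1) holds.*

Let $w\in L(p_N)\setminus L(q_\pi)$. We denote the strings substituted for $x,y,z$ by the same symbols and put $D=F(y\#x,z)$.

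Suppose that $D\in L(r_i)$ for some $i\ge2$. Select $i$ and map $r_i$ onto $D$. The part from $g_0$ to $g_{i-1}$ has length at most $h$. Map it onto $a^h$ by sending $g_0$ to a suitable power of $a$ and its other variables to $a$.

If $i=m$, map $g_m$ onto $a^{|\omega|}y^Na^{|\omega'|}$. If $i<m$, the part after $\beta_i$ is $\omega_i\pi\omega'$, where $\omega_i$ is a suffix of $\omega$ that starts with $g_i$. Send the variables of $\pi$ to $y$, send $g_i$ to $a^{1+|\omega|-|\omega_i|}$, and send all remaining variables to $a$. In both cases we obtain $w\in L(q_\pi)$, a contradiction.

Hence none of $r_2,\dots,r_m$ generates $D$. By Lemma 1, $y\#x=code(\rho)$ for some $\rho\in W$, say of length $K$. The marker $\#$ occurs only once in $code(\rho)$, so $y=aa$. Since $D\notin L(r_m)$, Claim 1 shows that either $K<N$, or $K=N$ and $\pi\trianglelefteq\rho$.

Suppose that $K<N$. Select $1$, map $g_0$ to $a^h$, and map $r_1$ onto $D$ with $d\mapsto a^{K+2}$. Send $g_1$ to $a^{N-K}$ and all remaining variables to $a$. Then $\omega\pi\omega'$ is mapped to the power of $a$ of length
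$$|\omega|+N+|\omega'|+(K+1)+(N-K-1)=|\omega|+2N+|\omega'| .$$
As $y=aa$, this again gives $w\in L(q_\pi)$. Therefore $K=N$ and $\pi\trianglelefteq\rho$, which proves Claim 2.

*Claim 3. Assertion (2) holds.*

Let $\rho\in W\cap\mathcal P_N$ and $\pi\trianglelefteq\rho$. Put $y=aa$, choose $x$ with $y\#x=code(\rho)$, and take $z$ from Lemma 1(2). Let $D=F(y\#x,z)$, and let $w$ be the resulting instance of $p_N$. Then $w$ has no factor $b^9$. It contains $\ddagger$ exactly $|\Sigma|$ times and $\star$ exactly twice.

Suppose that $\psi(q_\pi)=w$. The markers $\ddagger$ must correspond to one another. Thus $\psi(uu')=a^{m+1}$ and $\psi(u\,s_{c,1}\cdots s_{c,m}u')=a^mc\,a^m$ for all $c\ne a$. Comparing lengths shows that every $\psi(s_{c,j})$ is a single letter, so $\psi$ selects $i=|\psi(u')|$. The two markers $\star$ now force $\psi(r_i)=D$. By Lemma 1(2), $i=1$ or $i=m$. Moreover, $\langle a\rangle$ occurs only once in $D$, so the first argument of $F$ in $r_i$ is mapped onto $code(\rho)$.

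For $i=m$ this contradicts Claim 1. For $i=1$, the position of the first $\bullet$ in $code(\rho)$ gives $|\psi(d)|\ge N+2$. Then $|\psi(\omega\pi\omega')|\ge|\omega|+2N+|\omega'|+1$, which exceeds the length of the part of $w$ after the second $\star$. This proves Claim 3 and the theorem. □

We now choose a single set $W$ for which the inclusions fail at widely separated lengths.

**Theorem 2.** *There are a constant $c_0$ and three-variable patterns $p_N$ of length $N+c_0$, $N\ge2$, with the following property. For every recursive function $f$ there is an $\eta>0$ such that, for all $N\ge 2$ and $J=\lfloor\eta B_{N-1}\rfloor$, there are patterns $q_1,\dots,q_J$ and strings $w_1,\dots,w_J$ satisfying:*

(1) *$w_i\in L(p_N)\setminus L(q_i)$;*

(2) *every string in $L(p_N)$ of length at most $f(|w_{i-1}|)$ belongs to $L(q_i)$, where $w_0$ results from $p_N$ by substituting $a$ for all variables;*

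(3) *none of $p_N,q_i,w_i$ has the factor $b^9$.*

*Proof.* Let $\varphi_0,\varphi_1,\dots$ be an acceptable numbering of the partial recursive functions. We enumerate a set $W$. By Kleene's recursion theorem, the enumeration may use an index of $W$, and hence the patterns $p_N,q_\pi$ that Theorem 1 assigns to this index.

For each $N\ge2$ we run a separate process. List $\mathcal P_N$ as $\pi_1,\pi_2,\dots$ in order of non-decreasing number of variables. By (A), $\pi_j\trianglelefteq\pi_i$ implies $j\le i$. Each program $e$ has a *quota* $\lfloor2^{-e-1}B_{N-1}\rfloor$ and a *current string*, initially $w_0$. Stage $j=1,2,\dots$ consists of the following instructions.

(A1) Search by dovetailing for a program $e$ that has been served less often than its quota and for which $\varphi_e(|w|)$ is defined, where $w$ is its current string.

(A2) Test whether all strings in $L(p_N)$ of length at most $\varphi_e(|w|)$ belong to $L(q_{\pi_j})$. If not, stop this process.

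(A3) Enumerate $\pi_j$ into $W$. Search for a string $w'\in L(p_N)\setminus L(q_{\pi_j})$ without factor $b^9$. *Serve* $e$ with the pair $(q_{\pi_j},w')$ and make $w'$ its current string.

The quotas sum to at most $B_{N-1}$, so $\pi_j$ exists whenever (A1) succeeds.

The test in (A2) cannot fail. If it did, we would have $W\cap\mathcal P_N=\{\pi_1,\dots,\pi_{j-1}\}$, and Theorem 1(1) would give $L(p_N)\subseteq L(q_{\pi_j})$. The search in (A3) succeeds by Theorem 1(2).

Hence the process ends in a search (A1) that never succeeds. At that point every total $\varphi_e$ has used its full quota. For $f=\varphi_e$, take $\eta=2^{-e-1}$ and the pairs served to $e$, in order. □

## 4. Lower bounds on the number of mind changes

Let $M$ learn $PAT$. We first define a recursive function that bounds the amount of data $M$ needs to correct an error.

Let $Q$ be a pattern and $\sigma$ a non-empty finite sequence with $\sigma^+\subseteq L(Q)$. Extend $\sigma$ to a text for $L(Q)$ by appending the missing strings in length-lexicographic order. If $Q$ has no variables, repeat its only string instead.

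For $w\in\Sigma^+$, let $ext(\sigma,Q,w)$ be the shortest initial segment $\tau$ of this text such that $\tau$ extends $\sigma$ and the languages $H(\tau)$ and $L(Q)$ agree on $w$. It exists because $M$ learns $L(Q)$, and it can be computed. Define
$$f_M(\ell)=\max\Big(\{\ell\}\cup\big\{\|ext(\sigma,Q,w)\|\ \big|\ \|\sigma\|\le\ell,\ |Q|\le\ell,\ \sigma^+\subseteq L(Q),\ |w|\le2\ell\big\}\Big).$$
Up to renaming of variables, the maximum ranges over a finite set that can be listed effectively. So $f_M$ is recursive. When Theorem 2 is applied to $f=f_M$, its assertions (1) and (2) give
$$|w_i|>f_M(|w_{i-1}|)\ge|w_{i-1}| . \tag{$*$}$$
They also give $w_0\in L(q_i)$, and thus $|q_i|\le|p_N|$.

Put $c_1=c_0+12$. The next theorem is our main lower bound.

**Theorem 3.** *For every IIM $M$ that learns $PAT$ there is an $\eta>0$ such that, whenever $ret_M(n)\le k$ and $n/(k+1)\ge c_1+1$,*
$$mc_M(n)\ \ge\ \eta\,B_{\lfloor n/(k+1)\rfloor-c_1}-n-2 .$$
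*The bound holds even if only changes of the conjectured language are counted.*

*Proof.* Let $N=\lfloor n/(k+1)\rfloor-c_0-11\ge2$. Apply Theorem 2 to $f_M$, obtaining $\eta$, $J$ and the pairs $(q_i,w_i)$. We may assume $J>n$.

We use targets of the form
$$Q=P_0\bowtie P_1\bowtie\cdots\bowtie P_k\ a^{h},$$
where each *component* $P_j$ is a copy of $p_N$ or of some $q_i$, and different components have disjoint variables. The marker $\bowtie$ has length $11$. Hence we can fix $h\geq 0$ such that $|Q|=n$ when all components are copies of $p_N$. In all cases $|Q|\le n$.

For $i=n,\dots,J$ we construct such a target $Q_i$ and a sequence $\sigma_i$, each sequence extending the previous one, with the following properties.

(a) $\sigma_i^+\subseteq L(Q_i)$, and the first string of $\sigma_i$ has length $n$.

(b) $\|\sigma_i\|\le f_M(|w_i|)$.

(c) The number of replaced components of $Q_i$ is at most the number of retractions of $M$ on $\sigma_i$.

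Let all components of $Q_n$ be copies of $p_N$, and let $\sigma_n$ consist of the least string of $L(Q_n)$. By $(*)$ we have $|w_i|\ge n$ for $i\ge n$, so (b) holds.

Now let $n<i\le J$. By (a), (c) and $ret_M(n)\le k$, some component of $Q_{i-1}$ has not yet been replaced. Let $Q'$ result from replacing it with a copy of $q_i$. Every string in $\sigma_{i-1}$ has length at most $f_M(|w_{i-1}|)$. Hence Theorem 2(2) gives $\sigma_{i-1}^+\subseteq L(Q')$.

Let $\hat w$ be the instance of $Q_{i-1}$ in which the chosen component generates $w_i$ and all other variables are mapped to $a$. This string contains exactly $k$ markers $\bowtie$. Therefore $\hat w\in L(Q')$ would imply $w_i\in L(q_i)$. So $\hat w\in L(Q_{i-1})\setminus L(Q')$, and $|\hat w|\le n+|w_i|\le2|w_i|$.

*Case 1.* $\hat w\notin H(\sigma_{i-1})$.

Put $Q_i=Q_{i-1}$ and $\sigma_i=ext(\sigma_{i-1},Q_i,\hat w)$. Then $\hat w\in H(\sigma_i)$.

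*Case 2.* $\hat w\in H(\sigma_{i-1})$.

Put $Q_i=Q'$ and $\sigma_i=ext(\sigma_{i-1},Q_i,\hat w)$. Then $\hat w\notin H(\sigma_i)$, so $M$ has made a further retraction.

In both cases (a) and (c) are preserved. Property (b) follows from the definition of $f_M$, because $\|\sigma_{i-1}\|<|w_i|$ by $(*)$, $|Q_i|\le|w_i|$, and $|\hat w|\le2|w_i|$.

Each of the $J-n$ steps changes $H$, and at most one of these changes is due to the first hypothesis. So $M$ changes the conjectured language at least $J-n-1$ times on $\sigma_J$. This sequence extends to a text for $L(Q_J)$. □

For $k=0$ we obtain the optimality of the intersection learner.

**Corollary 4.** *There are a constant $c$ and, for all large $n$, a three-variable pattern $T_n$ of length $n$ with the following property. Every monotonic IIM that learns $PAT$ makes, for almost all $n$, at least $B_{n-c}$ mind changes on the length-lexicographically ordered text for $L(T_n)$. In particular, the bound $B_{n+2}$ of Proposition 1(1) is optimal for monotonic and for strong-monotonic learners up to a factor polynomial in $n$.*

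*Proof.* A monotonic learner makes no retraction. Apply the preceding proof with $k=0$. Case 2 never occurs, so the target is always $T_n=p_Na^{11}$, which does not depend on $M$. Moreover, $\sigma_J$ is an initial segment of the ordered text for $L(T_n)$.

Since $B_{j+1}/B_j\to\infty$, we have $\eta B_{n-c_1}-n-2\ge B_{n-c_1-1}$ for almost all $n$. Take $c=c_1+1$. Finally, $B_{n+2}\le(n+2)^{c+2}B_{n-c}$. □

At the other end of the range, Theorem 3 shows that the $n-1$ retractions of Proposition 1(2) are close to optimal.

**Corollary 5.** *Let $M$ learn $PAT$. If $mc_M$ is bounded by a polynomial, or if $M$ is class preserving, then $ret_M(n)=\Omega(n\log\log n/\log n)$.*

*Proof.* It suffices to consider those $n$ with $k=ret_M(n)<n$. Suppose that for these $n$ the number of changes of the conjectured language is polynomially bounded. Put $j=\lfloor n/(k+1)\rfloor-c_1$. By Theorem 3, either $j<1$ or $B_j\le n^{O(1)}$. Hence $n/(k+1)=O(\log n/\log\log n)$. This settles the first case.

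Now let $M$ be class preserving. Suppress all hypotheses that do not generate the first string. The new machine still learns $PAT$ and makes no more retractions than $M$. All its conjectures are languages of patterns of length at most $n$. Between two retractions they increase, so by (A) they take at most $n(n+3)/2$ values. The conjectured language therefore changes at most $(k+1)n(n+3)/2=O(n^3)$ times, and the first argument applies to the new machine. □

A dual monotonic learner may make retractions. However, it may include a wrong string only if all its earlier hypotheses included that string. This is still expensive.

**Theorem 6.** *Every dual monotonic IIM $M$ that learns $PAT$ satisfies $mc_M(n)\ge\sqrt{B_{n-c}}$ for almost all $n$.*

*Proof.* Apply Theorem 2 to $f_M$ with $N=n-c_0$. The string $w_0$ has length $n$ and is itself a pattern, with language $\{w_0\}$.

We construct sequences $\tau_i$ and $\sigma_i$ for $i\le J$. Each $\tau_i$ consists of repetitions of $w_0$ and is an initial segment of $\sigma_i$. We maintain $\sigma_i^+\subseteq L(p_N)$ and $\|\sigma_i\|\le f_M(|w_i|)$. Start with $\tau_0=\sigma_0=ext((w_0),w_0,w_0)$. On this sequence $M$ has output a hypothesis. Let $i\ge1$.

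*Case 1.* $w_i\notin H(\sigma_{i-1})$.

Put $\tau_i=\tau_{i-1}$ and $\sigma_i=ext(\sigma_{i-1},p_N,w_i)$. Then $M$ changes its mind between $\sigma_{i-1}$ and $\sigma_i$.

*Case 2.* $w_i\in H(\sigma_{i-1})$.

By Theorem 2, $\sigma_{i-1}$ extends to a text for $L(q_i)$, and $w_i\notin L(q_i)$. Dual monotonicity yields $w_i\in H(\tau_{i-1})$. Put $\tau_i=\sigma_i=ext(\tau_{i-1},w_0,w_i)$. As $w_i\ne w_0$, the machine changes its mind between $\tau_{i-1}$ and $\tau_i$.

The size bound is preserved by $(*)$, as in the proof of Theorem 3.

Let $\mu=mc_M(n)$, which we may assume to be finite. Case 2 occurs at most $\mu$ times, since each occurrence adds a mind change on the text $w_0,w_0,\dots$ Case 1 occurs at most $\mu$ times in a row. Hence $J\le\mu+(\mu+1)\mu$, that is, $(\mu+1)^2\ge J+1>\eta B_{n-c_0-1}$. The assertion follows from $B_{j+1}/B_j\to\infty$. □

## 5. Trading retractions for mind changes

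Theorem 3 loses a factor $k+1$ in the exponent. We now show that nearly all of this loss reflects a real gain for the learner.

**Theorem 7.** *Let $k=k(n)$ be a recursive function with $0\le k(n)<n$ for all $n\ge1$. There is an IIM $M$ that learns $PAT$ with respect to $DPAT$ such that $ret_M(n)\le k$ and*
$$mc_M(n)\le 2^{O\left(n\log(n+1)\log(k+2)/(k+1)\right)} .$$

*Proof.* The main step is to show that there are few long $\trianglelefteq$-sequences. Put $s=|\Sigma|$ and $\lambda=\lceil\log(n+s)\rceil$.

A *cube* is a set $Sh(p)$. Its *dimension* is $var(p)$, and it has $s^{var(p)}$ elements. By (A), a cube determines its canonical pattern. The cubes in $\Sigma^\ell$ are exactly the non-empty sets defined by *equations* of the forms "position $i$ equals position $j$" and "position $i$ carries the letter $c$." For $\ell\le n$ there are at most $4^\lambda$ equations, trivial ones included. We use three observations.

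(C1) If an equation fails somewhere on a cube, then its solutions in that cube form either the empty set or a cube of dimension one less. So it fails on at least half of the cube. Also, a subcube of codimension at most $\delta$ is cut out by $\delta$ equations.

(C2) Identify $\Sigma$ with the group $\mathbb Z_s$. Every cube $Y$ is a coset of a subgroup $Y^\circ$, and $Z\subseteq Y$ implies $Z^\circ\subseteq Y^\circ$.

(C3) If $|r|+d\le n$, then $L(r)\cap\Sigma^{|r|+d}$ is a union of at most $\binom nd$ cubes of dimension at most $var(r)+d$. There is one cube for each admissible assignment of lengths to the variables.

***Lemma 2.*** *Let $r$ be a pattern, and let $d,v\ge0$ with $|r|+d\le n$. Put*
$$m=\binom nd,\qquad e=d+2+\lceil\log m\rceil,\qquad \delta=var(r)-v+2e .$$
*At most $(2s)^{8\lambda\delta}$ canonical patterns $p$ satisfy $p\trianglelefteq r$, $|p|=|r|+d$ and $var(p)=v$.*

*Proof.* Let $X_1,X_2,\dots$ be the at most $m$ cubes from (C3). For such a pattern $p$, they cover $Y=Sh(p)$. Call $Z_j=Y\cap X_j$ *large* if $|Z_j|\ge|Y|/(4m)$. The large sets are cubes, and their union $U$ contains at least three quarters of $Y$. Since $4m\le s^{e-d}$, every large $Z_j$ satisfies
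$$|X_j|/|Z_j|\le s^{var(r)+d}\,s^{e-d}\,s^{-v}=s^{\delta-e}.$$
In particular $\delta\ge e$ and $m\le2^\delta$. Fix one large cube and call it $Z$. By (C1), there are at most $m\,4^{\lambda\delta}\le2^{3\lambda\delta}$ possibilities for $Z$.

If $Z_j$ is large, then $Z^\circ$ and $Z_j^\circ$ are subgroups of $Y^\circ$. Therefore
$$|Z^\circ\cap X_j^\circ|\ \ge\ |Z^\circ\cap Z_j^\circ|\ \ge\ \frac{|Z|\,|Z_j|}{|Y|}\ \ge\ \frac{|Z_j|}{4m}\ \ge\ \frac{|X_j|}{s^{\delta}} .$$
Thus $X_j$ meets at most $s^\delta$ cosets of $Z^\circ$.

Consider all cubes $X_j$ that meet at most $s^\delta$ cosets of $Z^\circ$, and let $\mathcal K$ be the set of cosets they meet. Then $\mathcal K$ depends only on $r,d,v$ and $Z$. It covers $U$ and has at most $(2s)^\delta$ members.

An equation that fails somewhere on $Y$ fails on at least half of $Y$, hence on at least a quarter of $U$. Draw $5\lambda$ elements of $U$ independently and uniformly. The probability that some such equation holds on all of them is at most $4^\lambda(3/4)^{5\lambda}<1$. So there are $5\lambda$ elements of $U$ for which $Y$ is the smallest cube containing them.

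The cosets of $Z^\circ$ through these elements belong to $\mathcal K$ and are subsets of $Y$. Hence $Y$ is the smallest cube containing these $5\lambda$ cosets. This leaves at most $2^{3\lambda\delta}(2s)^{5\lambda\delta}\le(2s)^{8\lambda\delta}$ possibilities for $Y$, and the lemma is proved.

***Lemma 3.*** *For $k<n$, the number $C$ of sequences $p_0\trianglelefteq p_1\trianglelefteq\cdots\trianglelefteq p_{k+1}$ of canonical patterns of length at most $n$ satisfies $\log C=O(\lambda n\log(k+2))$.*

*Proof.* There are $2^{O(\lambda n)}$ ways to choose $p_{k+1}$ and all the numbers $|p_i|$ and $var(p_i)$. Fix such a choice and put $d_i=|p_i|-|p_{i+1}|$, so that $\sum d_i\le n$. Choose $p_k,\dots,p_0$ in this order, applying Lemma 2 with the corresponding values $\delta_i$.

For $x=1/(k+1)$ we have $\binom n{d}x^{d}\le(1+x)^n$. Consequently,
$$\prod_{i=0}^k\binom n{d_i}\le(k+1)^n(1+x)^{n(k+1)}\le\big(3(k+1)\big)^n .$$
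The terms $var(p_{i+1})-var(p_i)$ telescope, and therefore
$$\sum_{i=0}^k\delta_i\le n+2\Big(n+3(k+1)+n\log\big(3(k+1)\big)\Big)=O(n\log(k+2)).$$
There are at most $(2s)^{8\lambda\sum\delta_i}$ ways to complete the sequence. This proves the lemma.

We can now define the learner. From the length $n$ of the first string it computes $k$, $C$ and $T=\lceil C^{1/(k+1)}\rceil$. Let $\mathcal R_0$ be the set of canonical patterns of length at most $n$, and let
$$\mathcal R_{j+1}=\{p\in\mathcal R_j\mid p\trianglelefteq r\text{ for more than }T\text{ patterns }r\in\mathcal R_j\}.$$
By induction, each member of $\mathcal R_j$ starts at least $(T+1)^j$ sequences with $j$ steps. Since $(T+1)^{k+1}>C$, the set $\mathcal R_{k+1}$ is empty.

For $p\in\mathcal R_0$, let $rank(p)\le k$ be the largest $j$ with $p\in\mathcal R_j$, and put
$$\Gamma(p)=\{r\in\mathcal R_{rank(p)}\mid p\trianglelefteq r\}.$$
Then $p\in\Gamma(p)$ and $|\Gamma(p)|\le T$. All these sets are computable. The learner stores one pattern, called its *anchor*, which is initially undefined.

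**IIM $M$:** "Let $S$ be the set of strings read so far.

(B1) If $S$ confirms a pattern $p'$, and either there is no anchor or the anchor $p$ satisfies $p'\notin\Gamma(p)$, then make $p'$ the anchor.

(B2) If there is an anchor $p$, compute $I=\{r\in\Gamma(p)\mid S\subseteq L(r)\}$. If $I\ne\emptyset$, output $I$ as an index of $\bigcap_{r\in I}L(r)$. In every case, read the next string."

When the anchor changes from $p$ to $p'$, we have $p\trianglelefteq p'$ and $p'\notin\Gamma(p)$. Hence $rank(p')<rank(p)$, and there are at most $k+1$ anchors.

While the anchor stays fixed, $I$ can only shrink. During that time $M$ outputs at most $T$ different hypotheses and makes no retraction. Thus $ret_M(n)\le k$ and $mc_M(n)\le(k+1)T$. Lemma 3 gives the stated bound.

Finally, let $p^*$ be the canonical target pattern. From some point on the data confirm $p^*$, and then the anchor $p$ is fixed and satisfies $p^*\in\Gamma(p)$. The set $I$ converges to $\{r\in\Gamma(p)\mid L(p^*)\subseteq L(r)\}$. This set contains $p^*$, so its intersection is $L(p^*)$. □

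Theorems 3 and 7 combine to the announced trade-off.

**Corollary 8.** *Let $\gamma<1$, and let $k=k(n)$ be recursive with $k+1\le n^\gamma$. Every IIM that learns $PAT$ with $ret(n)\le k$ satisfies*
$$\log mc(n)=\Omega\Big(\frac{n\log n}{k+1}\Big),$$
*and some such IIM satisfies*
$$\log mc(n)=O\Big(\frac{n\log n}{k+1}\,\log(k+2)\Big).$$

*Proof.* The number $j=\lfloor n/(k+1)\rfloor-c_1$ is at least $n^{1-\gamma}-c_1-1$. So $\log B_j=\Omega(n\log n/(k+1))$, and $B_j$ dominates the additive term in Theorem 3. The upper bound is Theorem 7. □

## 6. Conclusions and Open Problems

The table summarizes the worst-case number of mind changes for algorithmic learners of all pattern languages, in terms of the length $n$ of the first example. The lower bounds hold for almost all $n$.

| Constraint | Mind changes |
|---|---|
| strong-monotonic or monotonic | between $B_{n-c}$ and $B_{n+2}$ |
| dual monotonic | between $\sqrt{B_{n-c}}$ and $B_{n+2}$ |
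| at most $k$ retractions, $k$ as in Corollary 8 | between $n^{\Omega(n/(k+1))}$ and $n^{O(n\log(k+2)/(k+1))}$ |
| weak-monotonic or dual weak-monotonic | at most $n(n+3)/2$ |

Enlarging the hypothesis space thus makes monotonic learning of $PAT$ possible, but no hypothesis space brings the number of mind changes substantially below that of the exhaustive learner in [14]. The cause is the undecidability of inclusion, since an oracle for it reduces the cost to $O(n^2)$.

Several questions remain. We do not know whether the factor $\log(k+2)$ in Theorem 7 can be removed, or whether polynomially many mind changes require $\Omega(n)$ retractions. It is also open whether dual monotonic learners can achieve $B_n^{1-\epsilon}$ mind changes for some $\epsilon>0$. Finally, our bounds concern how often hypotheses change. It would be interesting to determine how many patterns a monotonic learner using $DPAT$ must intersect in a single hypothesis.
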